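\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}

\title{A Sanov Theorem for Quasi-Processes and\\ Error Exponents for the Optimal Dividend Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-process is a path obtained by shuffling the increments of one observed trajectory. We study the probability that an estimator based on quasi-processes makes a large error. For bounded finite-horizon functionals of finite Rademacher complexity, we prove a finite-sample Sanov theorem whose constants do not depend on the sampling frequency or on the law of the increments. It implies that, up to explicit error terms, every uniformly accurate estimator makes each kind of error at least as often as shuffling does, on the exponential scale. We then treat the dividend problem for a spectrally negative L\'evy process with a continuously differentiable scale function and a compact range of barriers. Under high-frequency, long-term sampling with enough permutations, the estimated value function satisfies a large deviation principle. For all but countably many discount rates and thresholds, we find the exact exponents with which the estimated barrier is too low or too high, and show that no consistent estimator improves on them, even with continuous observations. No moment condition on the claims and no uniqueness of the optimal barrier is needed.
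\end{abstract}

\section{Introduction}

In the dividend problem of de Finetti \cite{D57}, an insurer pays out all surplus above a barrier $\vt$ and chooses $\vt$ to maximize the expected discounted payments before ruin. If the surplus is a spectrally negative L\'evy process with known law, the best barrier can be read off from the scale function; see \cite{APP07,L08,K14}. In practice the law is unknown, and the insurer has one record of the surplus, consisting of $n$ increments over a period of length $T$.

Shiraishi and Lu \cite{SL18} estimated the barrier in the Cram\'er--Lundberg model. For L\'evy models, Shimizu and Shiraishi \cite{SS22} proposed to shuffle the observed increments, compute the dividends along each resulting \emph{quasi-process}, and maximize their average. A related reuse of claims appears in Frees \cite{F86}. The theorem of \cite{SS22} is a consistency statement, and its proof treats the shuffled paths as independent copies. The 2026 version of the companion paper \cite{SS26} accounts for their dependence, for bounded contrasts that are Lipschitz in the parameter. The dividend contrast is not of this kind, since it jumps in $\vt$.

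The simulations in \cite{SS22} often give a barrier that is too low, which the authors point out is dangerous for the insurer. This raises two questions. How likely is a substantial error? Could another method make it less likely? A limit distribution would answer neither. Bahadur's change of measure \cite{BGZ80} gives a lower bound for the error probability of every consistent estimator. For errors of fixed size, however, even maximum likelihood can miss this bound in a parametric model \cite{KK86}. We show that shuffling attains it, in the following three senses.

\begin{enumerate}
\item \emph{Finite samples} (Theorem \ref{th1}). Take a countable family of $[0,1]$-valued functionals of $m$ increments, with Rademacher complexity $d$, and let $\hat v_n$ be the vector of their averages over all shuffles. Let $0<\eps\le1/3$ and $48\sqrt{dm/(\eps n)}\le\eta\le1$. Let $\tilde v$ be any estimator that is within $\eta$ of the truth with probability at least $1-\eps$, under every law of i.i.d.\ increments. Then, for every such law and every set $\Gamma$ of outcomes,
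\[
P(\hat v_n\in\Gamma)\le\max\Big\{4\,P(\tilde v\text{ is within $2\eta$ of }\Gamma)^{1-2\eps},\ e^{-\eps\eta^2n^2/(32m^2)}\Big\}.
\]
This follows from a Sanov-type bound in which $m$ and $n$ enter the error terms only through $m/n$. The speed $(n/m)^2$ in the last term cannot be improved.

\item \emph{L\'evy processes} (Theorems \ref{th2} and \ref{th3}). For such families, under a mild regularity condition, $\hat v_n$ satisfies a large deviation principle as the mesh tends to zero and $T\to\infty$. Its rate is the relative entropy per unit time between L\'evy processes, which is the best possible for a consistent estimator. The same holds for the unbounded, infinite-horizon dividend contrast on a compact range of barriers, when the scale function is $C^1$ and enough permutations are drawn.

\item \emph{The barrier} (Theorem \ref{th4}). In this dividend setting, for all but countably many discount rates and thresholds $a$, the estimator of \cite{SS22} satisfies $P(\hat\vt_n\le a)=\exp\{-T(J_-(a)+o(1))\}$. Here $J_-(a)$ is the least entropy of a L\'evy model having an optimal barrier at or below $a$. No consistent estimator has a larger exponent. The same is true for overestimation.
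\end{enumerate}

An average over shuffles is a U-statistic whose order $m$ diverges with the sampling frequency, while $m/n$ may tend to zero arbitrarily slowly. Large deviation principles for U-statistics are known for fixed order \cite{EL95,ES02}. For growing order there are Hoeffding's inequality \cite{H63} and the recent refinements of Minsker \cite{M23}, Ritzwoller and Syrgkanis \cite{RS26}, and Minsker and Yao \cite{MY26}. These control deviations through a variance, and do not identify the exponent of a deviation of fixed size. We know of no earlier Sanov theorem that is uniform in the order.

Our proof conditions on the error and uses superadditivity of entropy, as Csisz\'ar \cite{C84} did for convex sets of empirical measures. Convexity is not available here. In its place we reveal a small fraction of the increments, which makes the next $m$ nearly independent. This is the pinning argument of \cite{Mo08,RT12}, used for finite de Finetti theorems in \cite{BGK24}, and we claim no novelty for that step. We combine it with a symmetrization that remains valid after conditioning on the error, however rare the error is.

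Section 2 describes the model and Section 3 the estimator. Section 4 gives the finite-sample theorem and Section 5 the asymptotic results. Section 6 has three examples, and Section 7 contains the proofs.

\section{Optimal Dividend Barrier}

Fix $u>0$. Let $\mathbb D$ be the space of c\`adl\`ag paths on $[0,\infty)$ starting at $u$, with coordinate process $X$ and natural filtration $(\mathcal F_t)$. Let $\mathcal L$ be the set of laws on $\mathbb D$ under which $X-u$ is a L\'evy process, and let $P\in\mathcal L$ be the true law. We write $\mu f=\int f\,d\mu$, and $D(\cdot\|\cdot)$ for relative entropy. For $Q\in\mathcal L$, put
\[
H(Q)=D\big(Q|_{\mathcal F_1}\,\big\|\,P|_{\mathcal F_1}\big).
\]
Since increments are stationary and independent, the relative entropy on $\mathcal F_t$ is $tH(Q)$.

The risk model $\mathcal M\subset\mathcal L$ consists of the processes without positive jumps that have either unbounded variation, or bounded variation with a positive drift and an atomless L\'evy measure. The L\'evy measure of the claim sizes under $P$ is denoted by $\nu$. Membership of $\mathcal M$ is described by almost sure properties of the path on $[0,1]$. Hence
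\begin{equation}\label{eq:inherit}
P\in\mathcal M,\quad H(Q)<\infty\quad\Longrightarrow\quad Q\in\mathcal M .
\end{equation}

Fix $\bar\vt>u$ and a discount rate $r>0$. For $x\in\mathbb D$ and $\vt\in[u,\bar\vt]$, let
\[
\bar x_t=\sup_{s\le t}x_s,\qquad \xi^\vt_t=(\bar x_t-\vt)^+,\qquad \tau^\vt=\inf\{t:x_t<\xi^\vt_t\},\qquad T_y=\inf\{t:\bar x_t>y\}.
\]
The discounted dividends paid before ruin are
\begin{equation}\label{eq:F}
F^\vt(x)=\int_{[0,\tau^\vt)}e^{-rt}\,d\xi^\vt_t=\int_\vt^\infty e^{-rT_y}\one\{T_y<\tau^\vt\}\,dy .
\end{equation}

We use the following known facts. If $Q\in\mathcal M$ has Laplace exponent $\psi$, its scale function $W^{(r)}$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-r)$. On $(0,\infty)$ it is positive and $C^1$, with positive derivative \cite[Section 2, in particular Lemma 2.4]{KKR12}. For all $0<u\le\vt$,
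\begin{equation}\label{eq:value}
QF^\vt=W^{(r)}(u)/W^{(r)\prime}(\vt);
\end{equation}
see \cite{APP07} and \cite[Chapter 10]{K14}. For a pure drift these facts are immediate. The set of optimal barriers
\[
A_r(Q)=\operatorname*{arg\,max}_{\vt\in[u,\bar\vt]}QF^\vt
\]
is therefore nonempty and compact. It may have several points. The next lemma shows that a change of discount rate breaks ties in a known direction.

\begin{lemma}\label{lem1}
If $Q\in\mathcal M$ and $0<r<r'$, then $\max A_{r'}(Q)\le\min A_r(Q)$.
\end{lemma}

\section{Estimation by Quasi-Processes}

We observe the increments $Z_k=X_{kh}-X_{(k-1)h}$, $1\le k\le n$, where $h=h_n$ and $T=nh$. Their common law is $p_h$. We write $X^{[h]}_t=X_{h\lfloor t/h\rfloor}$ and $X^{[0]}=X$.

\begin{definition}[\cite{SS22}]
The quasi-process of a permutation $i$ of $\{1,\dots,n\}$ is
\[
\hat X^{i,n}_t=u+\sum_{k=1}^nZ_{i(k)}\one\{kh\le t\}.
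\]
Let $\hat\PP_n$ be the empirical measure of all $n!$ quasi-processes. Let $\PP_{\alpha_n}$ be that of $\alpha_n$ of them, drawn independently and uniformly. The barrier estimator $\hat\vt_n$ is any measurable maximizer of $\PP_{\alpha_n}F^\vt$ over $[u,\bar\vt]$.
\end{definition}

On a quasi-process, $F^\vt$ is a finite sum of nonnegative continuous functions of $\vt$, each multiplied by the indicator of a closed upper half-line. It is thus right-continuous and upper semicontinuous in $\vt$, and the maximum is attained.

\begin{assumption}\label{as1}
$h_n\to0$ and $T=nh_n\to\infty$.
\end{assumption}

\begin{assumption}\label{as2}
$\alpha_n/(T\sqrt n)\to\infty$.
\end{assumption}

Assumption \ref{as1} is the sampling scheme of \cite{SS22}. Their condition $\alpha_n/n\to\infty$ implies Assumption \ref{as2} when $nh_n^2$ is bounded.

We also consider general contrasts. Let $\Theta$ be countable, let $\|\cdot\|$ be the norm of $\ell^\infty(\Theta)$, and let $s_1,s_2,\dots$ be independent random signs.

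\begin{definition}\label{def2}
A family $f=(f_\vt)_{\vt\in\Theta}$ of measurable $[0,1]$-valued functions has \emph{complexity} $d\ge1$ if
\[
\E\Big\|\sum_{b=1}^Ns_bf(x_b)\Big\|\le\sqrt{dN}\qquad\text{for all $N$ and all }x_1,\dots,x_N .
\]
A family on $\mathbb D$ has \emph{horizon} $L$ if each $f_\vt$ is $\mathcal F_L$-measurable. Such a family is \emph{regular} if it is totally bounded in $L^1(P)$ and $\sup_\vt P|f_\vt(X^{[h]})-f_\vt(X)|\to0$ as $h\to0$.
\end{definition}

Finite families and VC classes have finite complexity. Continuity in $\vt$ along individual paths is not required.

For $\Gamma\subset\ell^\infty(\Theta)$, let $\Gamma^\eta$ be the union of the closed balls of radius $\eta$ with centers in $\Gamma$. The sets $\Gamma$ below are arbitrary, except that the displayed events must be measurable. Estimators may use independent randomization, and $\inf\emptyset=\infty$.

\section{Finite-Sample Results}

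A functional of horizon $L$ sees only the first $m=\lfloor L/h\rfloor$ increments of a quasi-process, and $m/n\le L/T$. In this section we therefore take $f$ to be a family of complexity $d$ on $\mathbb R^m$, and we let $Z_1,\dots,Z_n$ be i.i.d.\ under $P$ with an arbitrary law $p$. The proofs are unchanged if $\mathbb R$ is replaced by any Polish space. Put
\[
\hat v_n=\frac1{n!}\sum_if(Z_{i(1)},\dots,Z_{i(m)}),\qquad v_q=q^{\otimes m}f,\qquad I_p(\Gamma)=\inf\{D(q\|p):v_q\in\Gamma\}.
\]
Conditionally on $\{\hat v_n\in\Gamma\}$, the increments are still exchangeable. The following lemma then places $\hat v_n$ near the true value for some other random walk.

\begin{lemma}\label{lem2}
Let $R$ be an exchangeable law of $(Z_1,\dots,Z_n)$ with $D(R\|p^{\otimes n})=t<\infty$. Let $q_j$ be the conditional law of $Z_{j+1}$ given $Z_1,\dots,Z_j$ under $R$. If $N\ge1$ is an integer and $\ell=Nm\le n/6$, then for some $\ell\le j<2\ell$,
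\[
\E_R\|\hat v_n-v_{q_j}\|\le6\sqrt{\frac dN}+m\sqrt{\frac t{2\ell n}} .
\]
\end{lemma}

Call an estimator $\tilde v$ \emph{$(\eta,\eps)$-accurate} under a law if, under that law, its distance from the true value exceeds $\eta$ with probability at most $\eps$.

\begin{theorem}\label{th1}
Let $0<\eps\le1/3$ and $48\sqrt{dm/(\eps n)}\le\eta\le1$, and put $\rho=\exp\{-\eps\eta^2n^2/(32m^2)\}$. The following hold for every $p$ and $\Gamma$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:upper}
P(\hat v_n\in\Gamma)\le\max\big\{2e^{-(1-\eps)nI_p(\Gamma^\eta)},\ \rho\big\}.
\end{equation}
\item[(ii)] The estimator $\hat v_n$ is $(\eta,\eps)$-accurate under every $q^{\otimes n}$. Every estimator $\tilde v$ with this property satisfies
\begin{equation}\label{eq:lower}
P(\tilde v\in\Gamma^\eta)\ge\exp\Big\{-\frac{nI_p(\Gamma)+\log2}{1-\eps}\Big\}.
\end{equation}
\item[(iii)] For every such $\tilde v$,
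\begin{equation}\label{eq:dom}
P(\hat v_n\in\Gamma)\le\max\big\{4\,P(\tilde v\in\Gamma^{2\eta})^{1-2\eps},\ \rho\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

For fixed $\eps$, the smallest admissible $\eta$ has the order $\sqrt{dm/n}$ of the usual error bound for $n/m$ independent paths. Even at this $\eta$ we have $\rho=e^{-72dn/m}$. So the theorem covers moderate and large deviations together.

Since $\Gamma$ is arbitrary, the theorem applies to any decision based on $\hat v_n$. For M-estimation, let $\Gamma$ consist of the contrasts that have a maximizer in a given set of bad parameters. Then \eqref{eq:dom} bounds the probability that shuffling selects a bad parameter in terms of the probability that a bad parameter is $4\eta$-optimal for the competitor.

\section{Asymptotic Results}

The laws $q$ in Theorem \ref{th1} need not be infinitely divisible. A competitor that knows the data come from a L\'evy process might therefore do better. We show that this advantage vanishes with the mesh. For a family $f$ on $\mathbb D$, put $v_Q=Qf$ and
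\[
I(\Gamma)=\inf\{H(Q):Q\in\mathcal L,\ v_Q\in\Gamma\},\qquad K_\kappa=\{v_Q:Q\in\mathcal L,\ H(Q)\le\kappa\}.
\]
As before, $v_q$ is the value for the step process with mesh $h$ and i.i.d.\ increments of law $q$.

\begin{lemma}\label{lem3}
Let $P\in\mathcal L$ and $\kappa>0$.
\begin{enumerate}
\item[(i)] If $Q_k\in\mathcal L$ and $H(Q_k)\le\kappa$, there are a subsequence and $Q\in\mathcal L$ with $H(Q)\le\kappa$ such that $v_{Q_k}\to v_Q$ for every regular family. In particular, $K_\kappa$ is compact for such a family.
\item[(ii)] For a regular family, $\sup\{\dist(v_q,K_\kappa):D(q\|p_h)\le\kappa h\}\to0$ as $h\to0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th2}
Let $P\in\mathcal L$, and let $f$ be a regular family of horizon $L$ and complexity $d$.
\begin{enumerate}
\item[(i)] Fix $T$ and put $h=T/n$. Let $0<\eps\le1/3$ and $48\sqrt{dL/(\eps T)}\le\eta\le1$. If $\tilde v$ is based on $(X_t)_{t\le T}$ and is $(\eta,\eps)$-accurate under every $Q\in\mathcal L$, then
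\[
\limsup_{n\to\infty}P(\hat\PP_nf\in\Gamma)\le\max\big\{4\,P(\tilde v\in\Gamma^{3\eta})^{1-2\eps},\ e^{-\eps\eta^2T^2/(32L^2)}\big\}.
\]
\item[(ii)] Let Assumption \ref{as1} hold. Let $\hat v_n=\hat\PP_nf$, or let $\hat v_n=\PP_{\alpha_n}f$ with $\alpha_n/T\to\infty$. Then
\begin{equation}\label{eq:ldp}
-I(\operatorname{int}\Gamma)\le\liminf_n\frac1T\log P(\hat v_n\in\Gamma)\le\limsup_n\frac1T\log P(\hat v_n\in\Gamma)\le-I(\operatorname{cl}\Gamma).
\end{equation}
The first inequality also holds for every estimator based on $(X_t)_{t\le T}$ that converges in probability to $v_Q$ under each $Q\in\mathcal L$ with $H(Q)<\infty$.
\end{enumerate}
\end{theorem}

To reach the dividend contrast, we truncate \eqref{eq:F} in time and in level. For $L>\bar\vt-u$, put
\[
F_L^\vt=\int_\vt^{u+L}e^{-rT_y}\one\{T_y<\tau^\vt\wedge L\}\,dy,\qquad
G_L=\int_u^\infty e^{-rT_y}\one\{T_y\ge L\text{ or }y>u+L\}\,dy .
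\]
Then $F_L^\vt\le F^\vt\le F_L^\vt+G_L$.

\begin{lemma}\label{lem4}
The family $(F_L^\vt/L)_\vt$ has horizon $L$ and complexity $4$. If $P\in\mathcal M$, it is regular, and $\vt\mapsto F_L^\vt$ is continuous in $L^1(P)$.
\end{lemma}

\begin{lemma}\label{lem5}
Let $P\in\mathcal M$, let Assumptions \ref{as1} and \ref{as2} hold, and let $\kappa,\delta>0$. For all large $L$,
\[
\sup_{H(Q)\le\kappa}QG_L\le\delta,\qquad\limsup_n\frac1T\log P(\PP_{\alpha_n}G_L>\delta)\le-\kappa .
\]
The second bound also holds for $\hat\PP_n$.
\end{lemma}

\begin{theorem}\label{th3}
Let $P\in\mathcal M$, and let Assumptions \ref{as1} and \ref{as2} hold. Then both conclusions of Theorem \ref{th2}(ii) hold in $\ell^\infty[u,\bar\vt]$ for $\hat v_n(\vt)=\PP_{\alpha_n}F^\vt$ and $v_Q(\vt)=QF^\vt$. They also hold for $\hat v_n(\vt)=\hat\PP_nF^\vt$.
\end{theorem}

We can now answer the two questions of the Introduction. For $a\in(u,\bar\vt)$, define the monotone functions
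\begin{align*}
J_-(a)&=\inf\{H(Q):Q\in\mathcal M,\ \min A_r(Q)\le a\},\\
J_+(a)&=\inf\{H(Q):Q\in\mathcal M,\ \max A_r(Q)\ge a\},
\end{align*}
with values in $[0,\infty]$. An estimator $\tilde\vt_n$ based on $(X_t)_{t\le T}$ is called \emph{consistent} if $\dist(\tilde\vt_n,A_r(Q))\to0$ in probability under every $Q\in\mathcal M$.

\begin{theorem}\label{th4}
Let $P\in\mathcal M$, and let Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[(i)] For every $r>0$, the estimator $\hat\vt_n$ is consistent, and for every $a\in(u,\bar\vt)$,
\[
\limsup_n\frac1T\log P(\hat\vt_n\le a)\le-J_-(a),\qquad\limsup_n\frac1T\log P(\hat\vt_n\ge a)\le-J_+(a).
\]
Moreover, $J_-(a)>0$ for $a<\min A_r(P)$, and $J_+(a)>0$ for $a>\max A_r(P)$.
\item[(ii)] For every $r$ outside a countable set depending on $(P,u,\bar\vt)$, and every consistent $\tilde\vt_n$,
\begin{align}
\lim_n\frac1T\log P(\hat\vt_n\le a)&=-J_-(a)\le\liminf_n\frac1T\log P(\tilde\vt_n\le a),\label{eq:low}\\
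\lim_n\frac1T\log P(\hat\vt_n\ge a)&=-J_+(a)\le\liminf_n\frac1T\log P(\tilde\vt_n\ge a),\label{eq:high}
\end{align}
at all continuity points of $J_-$ and $J_+$, respectively.
\item[(iii)] If $\nu(\bar\vt,\infty)>0$, the assertion \eqref{eq:low} needs no exceptional $r$. If $A_r(Q)$ is a single point whenever $H(Q)<\infty$, then this $r$ is not exceptional for either assertion.
\end{enumerate}
\end{theorem}

Thus a fixed error is exponentially unlikely in $T$, however heavy the claim tails are and however slowly the mesh decreases. For unbounded claims, as in the simulations of \cite{SS22}, the exponent for setting the barrier too low is optimal at every discount rate. We do not know whether the exceptional set in (ii) is always empty.

\section{Examples}

\subsection{The Second Speed}

The term $\rho$ in \eqref{eq:upper} is needed. Let $p$ be atomless and $2\le m\le n\le m^2/2$. Split $\mathbb R$ into $m^2$ cells of equal $p$-probability, and let $f$ be the indicator that its $m$ arguments lie in different cells. By Maclaurin's inequality, every $q$ satisfies
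\[
v_q\le\prod_{k<m}(1-k/m^2)\le e^{-1/4}<4/5 .
\]
So $I_p(\Gamma^{1/5})=\infty$ for $\Gamma=\{1\}$. Nevertheless,
\[
P(\hat v_n=1)=\prod_{k<n}(1-k/m^2)\ge e^{-n^2/m^2}.
\]
At the speed $(n/m)^2$, a quasi-process can therefore be unlike every random walk.

\subsection{Shuffling and Independent Copies}

Let $P$ be a Brownian motion with drift, let $1/h$ be an integer, and take $f=\one\{X_1-X_0>X_2-X_1\}$. Then $v_Q=1/2$ whenever $H(Q)<\infty$, and $\hat\PP_nf=1/2$ almost surely. If the record is instead cut into independent paths of length $2$, their average equals $1$ with probability $2^{-\lfloor T/2\rfloor}$. Averaging over independent copies thus fails to attain the rate $I$. Also $P(\PP_{\alpha_n}f=1)=2^{-\alpha_n}$, so the condition $\alpha_n/T\to\infty$ in Theorem \ref{th2}(ii) cannot be weakened.

\subsection{The Brownian Risk Model}

Let $P$ be a Brownian motion with drift $c$ and variance $\sigma^2>0$. The L\'evy laws of finite entropy differ from $P$ only in their drift $c'$, and $H=(c'-c)^2/(2\sigma^2)$. Let $\lambda_-<0<\lambda_+$ solve $\sigma^2\lambda^2/2+c'\lambda=r$. Then $W^{(r)\prime}$ is strictly convex. The optimal barrier $b(c')$ is the point of $[u,\bar\vt]$ nearest to $2\log(-\lambda_-/\lambda_+)/(\lambda_+-\lambda_-)$. No discount rate is exceptional, and
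\[
J_-(a)=\inf\{(c'-c)^2/(2\sigma^2):b(c')\le a\}.
\]
This is Bahadur's bound for the one-parameter model with known $\sigma$. The quasi-process estimator attains it at the continuity points of $J_-$, without being told that the model is Brownian.

\section{Proofs}

We repeatedly use the following consequence of the data processing inequality. For probability measures $\mu,\mu'$ and an event $E$,
\begin{equation}\label{eq:change}
\mu'(E)\log\frac1{\mu(E)}\le D(\mu'\|\mu)+\log2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem1}}

Laplace transforms give $W^{(r')}-W^{(r)}=(r'-r)\,W^{(r')}*W^{(r)}$. Differentiating, for $x>0$,
\[
W^{(r')\prime}(x)-W^{(r)\prime}(x)=(r'-r)\int_{[0,x]}W^{(r')}(x-y)\,W^{(r)}(dy).
\]
The right side is strictly increasing in $x$. By \eqref{eq:value}, any $x\in A_r(Q)$ minimizes $W^{(r)\prime}$ on $[u,\bar\vt]$. Hence $W^{(r')\prime}(x')>W^{(r')\prime}(x)$ for $x<x'\le\bar\vt$, so $x'\notin A_{r'}(Q)$. \qed

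\subsection{Proof of Lemma \ref{lem2}}

Let $R_j$ be the conditional law of $(Z_{j+1},\dots,Z_{j+m})$ given $Z_1,\dots,Z_j$. We compare both $v_{q_j}$ and $\hat v_n$ with $R_jf$.

\emph{Step 1.} Put $e_k=\E_RD(q_k\|p)$ for $0\le k<n$. By the chain rule, $\sum_ke_k=t$. By exchangeability, $q_k=\E_R[q_{k+1}\mid Z_1,\dots,Z_k]$, so convexity of entropy gives $e_k\le e_{k+1}$. Therefore
\[
e_k\le\frac t{n-k}\le\frac{2t}n,\qquad k\le3\ell .
\]
All one-dimensional marginals of $R_j$ equal $q_j$, so $D(R_j\|p^{\otimes m})=D(R_j\|q_j^{\otimes m})+mD(q_j\|p)$. Taking expectations and using the chain rule again,
\[
\E_RD(R_j\|q_j^{\otimes m})=\sum_{k=0}^{m-1}(e_{j+k}-e_j).
\]
For $k<m$, telescoping gives $\sum_{j=\ell}^{2\ell-1}(e_{j+k}-e_j)\le2kt/n$. Hence some $j\in[\ell,2\ell)$ has $\E_RD(R_j\|q_j^{\otimes m})\le m^2t/(\ell n)$. For this $j$, the inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:pin}
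\E_R\|R_jf-v_{q_j}\|\le m\sqrt{t/(2\ell n)} .
\end{equation}

\emph{Step 2.} Let $S$ be an ordered list of $\ell$ distinct indices. Cut it into $N$ consecutive blocks of length $m$, and let $V_S$ be the average of $f$ over the corresponding $N$ blocks of observations.

If $S$ and $S'$ are disjoint, exchanging their $b$th blocks preserves $R$, for any set of values of $b$. We may therefore attach independent random signs to the $N$ differences that make up $V_S-V_{S'}$. Definition \ref{def2} then gives
\begin{equation}\label{eq:sym}
\E_R\|V_S-V_{S'}\|\le2\sqrt{d/N}.
\end{equation}
For arbitrary $S$ and $S'$ there is a third list disjoint from both, because $3\ell\le n$. So the left side of \eqref{eq:sym} is always at most $4\sqrt{d/N}$. The average of $V_{S'}$ over all $S'$ is $\hat v_n$. Thus $\E_R\|V_S-\hat v_n\|\le4\sqrt{d/N}$.

Now take $S=(1,\dots,\ell)$ and $S'=(j+1,\dots,j+\ell)$. Then $V_S$ is a function of $Z_1,\dots,Z_j$, and $\E_R[V_{S'}\mid Z_1,\dots,Z_j]=R_jf$. By \eqref{eq:sym} and Jensen's inequality, $\E_R\|V_S-R_jf\|\le2\sqrt{d/N}$. Adding these two bounds to \eqref{eq:pin} proves the lemma. \qed

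\subsection{Proof of Theorem \ref{th1}}

(i) Let $E=\{\hat v_n\in\Gamma\}$ and $P(E)=e^{-t}$. We may assume $P(E)>\rho$. We construct a law $q$ such that
\begin{equation}\label{eq:witness}
v_q\in\Gamma^\eta,\qquad(1-\eps)nD(q\|p)\le t+\log2 .
\end{equation}
This implies \eqref{eq:upper}.

The event $E$ is invariant under permutations. So $R=P(\cdot\mid E)$ is exchangeable, and its relative entropy is $t$. Take $N=\lfloor\eps n/(2m)\rfloor$. Since $\eps n/m\ge48^2$, the number $\ell=Nm$ satisfies $\eps n/4\le\ell\le\eps n/2\le n/6$. Lemma \ref{lem2} gives $j<\eps n$ with
\[
\E_R\|\hat v_n-v_{q_j}\|\le12\sqrt{\frac{dm}{\eps n}}+\frac mn\sqrt{\frac{2t}\eps}\le\frac\eta4+\frac\eta4 .
\]
Consequently $R(\|\hat v_n-v_{q_j}\|>\eta)<1/2$.

Put $\pi=P(E\mid Z_1,\dots,Z_j)$. Then
\[
R(\pi<e^{-t}/2)=e^t\,P\big[\pi\one\{\pi<e^{-t}/2\}\big]\le1/2 .
\]
Under $R$, the conditional law of $(Z_{j+1},\dots,Z_n)$ given $Z_1,\dots,Z_j$ has density $\one_E/\pi$ with respect to $p^{\otimes(n-j)}$. Its entropy is $-\log\pi$, and all its marginals equal $q_j$. Entropy relative to a product measure is superadditive, so $(n-j)D(q_j\|p)\le-\log\pi$.

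With positive $R$-probability, $E$ occurs, $\|\hat v_n-v_{q_j}\|\le\eta$, and $\pi\ge e^{-t}/2$. The value of $q_j$ at such a sample point satisfies \eqref{eq:witness}.

(ii) Work under $q^{\otimes n}$. Let $V$ be the average of $f$ over $M=\lfloor n/m\rfloor$ disjoint blocks, which are independent. Symmetrization gives $\E\|V-v_q\|\le2\sqrt{d/M}$, and the Efron--Stein inequality gives $\operatorname{Var}\|V-v_q\|\le1/M$. As in \cite{H63}, $\hat v_n$ is the average of $V$ over all permutations of the sample. Hence
\[
\E\|\hat v_n-v_q\|^2\le\E\|V-v_q\|^2\le10dm/n\le\eps\eta^2,
\]
and $\hat v_n$ is accurate.

For any accurate $\tilde v$, apply \eqref{eq:change} to $E_q=\{\|\tilde v-v_q\|\le\eta\}$:
\begin{equation}\label{eq:ball}
(1-\eps)\log\frac1{P(E_q)}\le nD(q\|p)+\log2 .
\end{equation}
If $v_q\in\Gamma$, then $E_q\subset\{\tilde v\in\Gamma^\eta\}$. This proves \eqref{eq:lower}.

(iii) Assume $P(E)>\rho$, and take $q$ from \eqref{eq:witness}. Then $E_q\subset\{\tilde v\in\Gamma^{2\eta}\}$, and \eqref{eq:ball} gives $(1-\eps)^2\log(1/P(E_q))\le t+\log4$. Since $(1-\eps)^2\ge1-2\eps$, we obtain \eqref{eq:dom}. \qed

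\subsection{Proof of Lemma \ref{lem3}}

Let $h_k\to0$. Consider laws $\mu_k$ on $\mathbb D$ under which the pieces $(X_{jh_k+s}-X_{jh_k})_{0\le s\le h_k}$, $j\ge0$, are i.i.d., each with entropy at most $\kappa h_k$ relative to its law under $P$. For (i), take $\mu_k=Q_k$. For (ii), let $D(q_k\|p_{h_k})\le\kappa h_k$, and give each piece the density $dq_k/dp_{h_k}$, evaluated at its total increment.

The entropy of $\mu_k$ relative to $P$ on $\mathcal F_t$ is at most $\kappa(t+h_k)$. The densities on $\mathcal F_t$ are therefore uniformly integrable. By the Dunford--Pettis theorem and a diagonal argument, along a subsequence they converge weakly in $L^1(P)$ for every integer $t$. The limits are consistent. Kolmogorov's theorem, applied to the pieces of unit length, gives a law $Q$ on $\mathbb D$ with these densities.

Entropy is convex and lower semicontinuous in $L^1(P)$, hence weakly lower semicontinuous. So $Q$ has entropy at most $\kappa$ on $\mathcal F_1$. Uniform integrability also gives
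\begin{equation}\label{eq:conv}
\mu_kg_k\to Qg
\end{equation}
whenever the $g_k$ are uniformly bounded, are $\mathcal F_t$-measurable for a fixed $t$, and converge to $g$ in $P$-probability.

Under $\mu_k$, increments over disjoint grid intervals are independent, and the law of each depends only on the length of its interval. Any finite collection of disjoint intervals can be approximated by disjoint grid intervals. Any two intervals of equal length can be approximated by grid intervals of equal length. The corresponding increments converge in $P$-probability. Applying \eqref{eq:conv} to their characteristic functions shows that $Q$ has independent and stationary increments. Thus $Q\in\mathcal L$ and $H(Q)\le\kappa$.

Now let $f$ be regular. Put $f^k=f(X)$ in case (i) and $f^k=f(X^{[h_k]})$ in case (ii), so that $\mu_kf^k$ equals $v_{Q_k}$ or $v_{q_k}$. Take any sequence $\vt_k$. By total boundedness, every subsequence has a further subsequence along which $f_{\vt_k}\to g$ in $L^1(P)$ for some $g$. By regularity, $f^k_{\vt_k}\to g$ as well. Then $\mu_kf^k_{\vt_k}$ and $Qf_{\vt_k}$ both tend to $Qg$. It follows that $\|\mu_kf^k-v_Q\|\to0$. This proves (i), and also (ii), since the sequence $(h_k,q_k)$ was arbitrary. \qed

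\subsection{Proof of Theorem \ref{th2}}

Fix $\kappa,\delta>0$. By Lemma \ref{lem3}(ii), there is $h_0>0$, not depending on $T$, such that for $h<h_0$ the inequality $\dist(v_q,K_\kappa)>\delta$ implies $D(q\|p_h)>\kappa h$. Apply \eqref{eq:upper} to the set $\{w:\dist(w,K_\kappa)>\eta+\delta\}$, and use $m/n\le L/T$. For $h<h_0$ and $\eps,\eta$ as in (i), we get
\begin{equation}\label{eq:key}
P\big(\dist(\hat\PP_nf,K_\kappa)>\eta+\delta\big)\le\max\big\{2e^{-(1-\eps)\kappa T},\ e^{-\eps\eta^2T^2/(32L^2)}\big\}.
\end{equation}

(i) Let $\beta$ be the upper limit in question, and assume that it exceeds the last term in \eqref{eq:key}. Take $\kappa$ with $2e^{-(1-\eps)\kappa T}<\beta$, and take $\delta=\eta$. By \eqref{eq:key}, some point of $\Gamma$ lies within $2\eta$ of the compact set $K_\kappa$. So $v_Q\in\Gamma^{2\eta}$ for some $Q\in\mathcal L$ with $H(Q)\le\kappa$. By \eqref{eq:change},
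\[
(1-\eps)\log\frac1{P(\tilde v\in\Gamma^{3\eta})}\le\kappa T+\log2 .
\]
Letting $(1-\eps)\kappa T$ decrease to $\log(2/\beta)$ proves the claim.

(ii) We first establish three properties.
\begin{enumerate}
\item[(a)] Each $K_\kappa$ is compact.
\item[(b)] $\sup_{w\in K_\kappa}\|w-v_P\|\to0$ as $\kappa\to0$.
\item[(c)] $\limsup_nT^{-1}\log P(\dist(\hat v_n,K_\kappa)>\delta)\le-\kappa$ for all $\kappa,\delta>0$.
\end{enumerate}
Property (a) is Lemma \ref{lem3}(i). Property (b) follows from Pinsker's bound $\|v_Q-v_P\|\le\sqrt{LH(Q)/2}$. For $\hat\PP_nf$, property (c) follows from \eqref{eq:key} by fixing small $\eta$ and $\delta$, letting $n\to\infty$, and then letting $\eps\to0$. Given the data, the sampled quasi-processes are i.i.d.\ with law $\hat\PP_n$. Symmetrization and the bounded differences inequality give
\[
P\big(\|\PP_{\alpha_n}f-\hat\PP_nf\|>2\sqrt{d/\alpha_n}+\delta\big)\le e^{-2\alpha_n\delta^2}.
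\]
So (c) also holds for $\PP_{\alpha_n}f$ when $\alpha_n/T\to\infty$.

If $0<\kappa<I(\operatorname{cl}\Gamma)$, the compact set $K_\kappa$ is disjoint from $\operatorname{cl}\Gamma$, and hence at positive distance from it. Then (c) gives the upper bound in \eqref{eq:ldp}.

Properties (b) and (c) imply $\hat v_n\to v_P$ in $P$-probability. If $H(Q)<\infty$, then $Q\ll P$ on $\mathcal F_L$, so $f$ is also regular under $Q$. With $Q$ as the true law, the same argument gives $\hat v_n\to v_Q$ in $Q$-probability.

Finally, let $\tilde v_n$ be any estimator with this convergence property. If $v_Q\in\operatorname{int}\Gamma$ and $H(Q)<\infty$, then $Q(\tilde v_n\in\Gamma)\to1$. By \eqref{eq:change}, $\liminf_nT^{-1}\log P(\tilde v_n\in\Gamma)\ge-H(Q)$. This proves the lower bound for $\hat v_n$ and for its competitors. \qed

\subsection{Proof of Lemma \ref{lem4}}

Clearly $0\le F_L^\vt\le L$, and $F_L^\vt$ is $\mathcal F_L$-measurable. Fix a level $y$ and paths $x_1,\dots,x_N$. Since $\tau^\vt$ is nondecreasing in $\vt$, the sets $\{b:T_y(x_b)<\tau^\vt(x_b)\wedge L\}$ increase with $\vt$. After relabeling the paths, they are initial segments. Doob's $L^2$ inequality gives
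\[
\E\sup_\vt\Big|\sum_{b=1}^Ns_be^{-rT_y(x_b)}\one\{T_y(x_b)<\tau^\vt(x_b)\wedge L\}\Big|\le2\sqrt N .
\]
Integration over $y\in[u,u+L]$ shows that the complexity is $4$.

For the remaining claims, compactness of $[u,\bar\vt]$ and bounded convergence show that it suffices to prove
\begin{equation}\label{eq:as}
F_L^{\vt_k}(X^{[h_k]})\to F_L^\vt(X)\quad P\text{-a.s.},\qquad\text{whenever }\vt_k\to\vt\text{ and }0\le h_k\to0 .
\end{equation}
Mark the quantities belonging to $(X^{[h_k]},\vt_k)$ with a superscript $k$.

The running maximum $\bar X$ is continuous. Since $X$ is right-continuous, $\bar X^k\to\bar X$ pointwise, and by monotonicity the convergence is locally uniform. Also $\bar X^k\le\bar X$. It follows that $T_y^k\to T_y$ for every $y\ge u$, and that $\xi^k\to\xi^\vt$ locally uniformly.

Put $U=X-\xi^\vt$. Then $X^{[h_k]}-\xi^k-U^{[h_k]}\to0$ locally uniformly. For $0<a<u$, let $\sigma_a=\inf\{t:U_t<a\}$, and let $\sigma=\lim_{a\downarrow0}\sigma_a\le\tau^\vt$. Since $U\ge a$ before $\sigma_a$, we have $\liminf_k\tau^k\ge\sigma$. If $U_s<0$, then $U$ stays below a negative constant on a right neighborhood of $s$. Hence $\limsup_k\tau^k\le\tau^\vt$.

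Formula \eqref{eq:value}, applied to $X-a$ with barrier $\vt-a$, gives
\[
P\int_{[0,\sigma_a)}e^{-rt}\,d\xi_t^\vt=\frac{W^{(r)}(u-a)}{W^{(r)\prime}(\vt-a)}\longrightarrow PF^\vt\qquad(a\downarrow0).
\]
The measure $d\xi^\vt$ has no atoms. So almost surely it gives no mass to the set $C$ of finite times in $[\sigma,\tau^\vt]\cup\{L\}$. Equivalently, $\{y>\vt:T_y\in C\}$ is Lebesgue null. For every other $y\ne\vt$, the integrand of $F_L^{\vt_k}(X^{[h_k]})$, extended by zero below $\vt_k$, converges to that of $F_L^\vt(X)$. Bounded convergence proves \eqref{eq:as}. \qed

\subsection{Proof of Lemma \ref{lem5}}

Deleting the claims larger than $1$ gives $X_t-u\le bt+M_t$, where $b$ is a constant and $M$ is a L\'evy martingale with jumps in $[-1,0]$. Since $e^{-z}-1+z\le z^2/2$ for $z\ge0$, there is $w>0$ with $Pe^{\lambda M_t}\le e^{wt\lambda^2/2}$ for all $\lambda\ge0$. Doob's inequality gives $P(\sup_{s\le t}M_s>z)\le e^{-z^2/(2wt)}$. Hence there is $\gamma>0$ such that
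\begin{equation}\label{eq:subg}
P\exp\{\gamma(\bar X_t-u)^2/t\}\le2,\qquad0<t\le2 .
\end{equation}

For any path $x$, Fubini's theorem gives
\begin{align*}
G_L(x)&\le\int_L^\infty re^{-rt}(\bar x_t-u)\,dt+\int_0^\infty re^{-rt}(\bar x_t-u-L)^+\,dt\\
&\le\frac1L\int_0^\infty re^{-rt}\big\{t(\bar x_t-u)+(\bar x_t-u)^2\big\}\,dt .
\end{align*}
Choose a block length $l\in[1,2]$, and put $Y_j=\sup_{0\le s\le l}(x_{jl+s}-x_{jl})$. Then $\bar x_t-u\le\sum_{0\le j\le t}Y_j$. So every law $\mu$ with $\mu Y_j^2\le\mu Y_0^2$ for all $j$ satisfies
\begin{equation}\label{eq:G}
\mu G_L\le C_r(1+\mu Y_0^2)/L,
\end{equation}
where $C_r$ depends only on $r$.

For $Q\in\mathcal L$, take $l=1$. The entropy inequality and \eqref{eq:subg} give $\gamma\,QY_0^2\le H(Q)+\log2$. With \eqref{eq:G}, this proves the first assertion.

For $\hat\PP_n$ and $h\le1$, take $l=h\lceil1/h\rceil$. There are $N=\lfloor T/l\rfloor\sim T$ complete blocks. Under $\hat\PP_n$, the variables $Y_0,\dots,Y_{N-1}$ have the same law, and the later ones are stochastically smaller. Thus \eqref{eq:G} applies. Moreover, $N\hat\PP_nY_0^2$ is the average over permutations $i$ of $\sum_{j<N}Y_j^2(\hat X^{i,n})$. For each fixed $i$, the summands are i.i.d.\ under $P$. Jensen's inequality and \eqref{eq:subg} give
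\[
P\exp\{\tfrac12\gamma N\hat\PP_nY_0^2\}\le2^N .
\]
Together with \eqref{eq:G}, this yields
\begin{equation}\label{eq:tail}
\limsup_n\frac1T\log P(\hat\PP_nG_L>\delta/3)\le\log2-\frac\gamma2\Big(\frac{\delta L}{3C_r}-1\Big),
\end{equation}
which is at most $-\kappa$ for large $L$.

It remains to treat the sampled permutations. By \eqref{eq:subg}, the inequality $\sum_k(Z_k^+)^2\le2nh/\gamma$ fails with probability at most $2^ne^{-2n}\le e^{-n}$. When it holds, every quasi-process satisfies
\[
G_L(\hat X^{i,n})\le\sum_ke^{-rkh}Z_{i(k)}^+\le(2rh)^{-1/2}(2nh/\gamma)^{1/2}=\sqrt{n/(r\gamma)}=:B_n .
\]
Condition on the data, and apply Chernoff's bound with $e^z\le1+2z$ on $[0,1]$. This gives
\[
P\big(\PP_{\alpha_n}G_L>2\hat\PP_nG_L+\delta/3\big)\le e^{-n}+e^{-\alpha_n\delta/(3B_n)}.
\]
By Assumptions \ref{as1} and \ref{as2}, both terms decay faster than any exponential in $T$. Combining this with \eqref{eq:tail} finishes the proof. \qed

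\subsection{Proof of Theorem \ref{th3}}

Index $F_L^\vt/L$ by the rational points of $[u,\bar\vt]$ together with $\bar\vt$. The empirical contrasts are right-continuous. By Lemma \ref{lem4} and \eqref{eq:inherit}, the function $\vt\mapsto QF_L^\vt$ is continuous when $H(Q)<\infty$. Restricting to this countable set therefore changes none of the norms involved.

By Lemma \ref{lem4}, properties (a)--(c) from the proof of Theorem \ref{th2} hold for each truncated family. We transfer them to $F^\vt$.

For (a), let $H(Q_k)\le\kappa$. Lemma \ref{lem3}(i) gives one subsequence and one $Q$ with $H(Q)\le\kappa$ such that $\sup_\vt|Q_kF_L^\vt-QF_L^\vt|\to0$ for every $L$. The first assertion of Lemma \ref{lem5} then gives $v_{Q_k}\to v_Q$.

For (b), choose $L$ by Lemma \ref{lem5} with $\kappa=1$. If $H(Q)\le1$, then $\|v_Q-v_P\|\le2\delta+L\sqrt{LH(Q)/2}$, and $\delta$ is arbitrary.

For (c), choose $L$ by Lemma \ref{lem5} for the given $\kappa$ and $\delta$. Mark the truncated objects with a superscript $L$. Then
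\[
\dist(\hat v_n,K_\kappa)\le\PP_{\alpha_n}G_L+\dist(\hat v_n^L,K_\kappa^L)+\delta .
\]
This gives (c) with $3\delta$ in place of $\delta$. The same argument applies to $\hat\PP_n$.

So (a)--(c) hold for every true law in $\mathcal M$. By \eqref{eq:inherit}, they hold with any $Q$ of finite entropy in place of $P$. The deduction of the upper and lower bounds in the proof of Theorem \ref{th2}(ii) used nothing else. \qed

\subsection{Proof of Theorem \ref{th4}}

(i) Under each $Q\in\mathcal M$, the preceding proof shows that $\hat v_n$ converges uniformly in probability to the continuous function $v_Q$. Hence $\hat\vt_n$ is consistent.

The set $\Gamma=\{w:\sup_{\vt\le a}w(\vt)=\sup_\vt w(\vt)\}$ is closed. It contains $\hat v_n$ whenever $\hat\vt_n\le a$. For $Q\in\mathcal M$, it contains $v_Q$ exactly when $\min A_r(Q)\le a$. So $I(\Gamma)=J_-(a)$, and Theorem \ref{th3} gives the first bound. If $a<\min A_r(P)$, then $v_P\notin\Gamma$, and property (b) gives $I(\Gamma)>0$. The argument for $J_+$ is symmetric.

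(ii) Since $\hat\vt_n$ is consistent and satisfies (i), it suffices to prove the lower bounds for an arbitrary consistent $\tilde\vt_n$. If $Q\in\mathcal M$ and $\max A_r(Q)<a$, then $Q(\tilde\vt_n\le a)\to1$. By \eqref{eq:change},
\begin{equation}\label{eq:bah}
\liminf_n\frac1T\log P(\tilde\vt_n\le a)\ge-J_-^*(a),
\end{equation}
where $J_-^*(a)=\inf\{H(Q):Q\in\mathcal M,\ \max A_r(Q)<a\}$. We must show that $J_-^*(a)\le J_-(a)$.

Write $J_-(a;r)$ to display the discount rate. By Lemma \ref{lem1}, it is nonincreasing in $r$, and
\begin{equation}\label{eq:tie}
J_-^*(a;r)\le J_-(a';r')\qquad\text{for all }a'<a,\ r'<r .
\end{equation}
The bounded function
\[
r\longmapsto\int_u^{\bar\vt}e^{-J_-(a';r)}\,da'
\]
is monotone, so it is continuous outside a countable set. At a continuity point $r$, monotone convergence shows that $J_-(a';r')\downarrow J_-(a';r)$ as $r'\uparrow r$, for almost every $a'$. In \eqref{eq:tie}, let $r'\uparrow r$, and then let $a'\uparrow a$ through such points. If $J_-(\cdot;r)$ is continuous at $a$, we obtain $J_-^*(a;r)\le J_-(a;r)$. This proves \eqref{eq:low}. The proof of \eqref{eq:high} is the same, with $a'>a$ and $r'>r$.

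(iii) By \eqref{eq:bah} and continuity at $a$, it suffices for \eqref{eq:low} to show that $J_-^*(a)\le J_-(a')$ for every $a'<a$, at the same $r$. If optimal barriers are unique, this is immediate, and so is its analogue for $J_+$.

Suppose now that $\lambda=\nu(\bar\vt,\infty)>0$. Let $H(Q)<\infty$ and $\min A_r(Q)\le a'$. Form $Q_s$ from $Q$ by adding independent claims with L\'evy measure $(s/\lambda)\nu|_{(\bar\vt,\infty)}$. These arrive at rate $s$, and the first one ruins the insurer under every barrier in $[u,\bar\vt]$. So the value under $Q_s$ at discount rate $r$ equals the value under $Q$ at rate $r+s$. By Lemma \ref{lem1}, $\max A_r(Q_s)\le a'<a$.

Under each of $P$, $Q$ and $Q_s$, the claims above $\bar\vt$ form a Poisson process independent of the rest of the path. The rest has the same law under $Q$ and $Q_s$. Let $y$ be the density of the L\'evy measure of $Q$ with respect to $\nu$ on $(\bar\vt,\infty)$, and put $\varphi(y)=y\log y-y+1$. The entropy formula for Poisson processes gives
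\[
H(Q_s)-H(Q)=\int_{(\bar\vt,\infty)}\{\varphi(y+s/\lambda)-\varphi(y)\}\,d\nu .
\]
This tends to zero as $s\downarrow0$, by dominated convergence. Hence $J_-^*(a)\le H(Q)$, and taking the infimum over $Q$ completes the proof. \qed

\end{document}
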